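\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf A short proof of the bounds on the complexity of universal
access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access structure with $n$ minimal qualified sets is universal if every
pattern of membership in these sets occurs among its participants. Csirmaz
proved that the complexity of such a structure is asymptotically at least
$n/\log_2 n$ and at most $n/e$. We give a short proof which also improves
the upper bound: for every $n\ge2$ the complexity is at least
$n/(1+\log_2n)$ and at most $(n+2)/3$. The upper bound comes from one
explicit linear scheme, whose secret consists of $2n$ elements of a large
enough field. It needs no recursion and no asymptotic estimate. The lower
bound is Csirmaz's argument in a condensed form.

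\noindent{\bf Keywords:} secret sharing; complexity; linear scheme; entropy
method.

\noindent{\bf MSC numbers:} 94A62, 94A17.
\end{abstract}

\section{Introduction}

An access structure on a finite set of participants is given by its {\it
minimal qualified sets} $A_1,\dots,A_n$, which are nonempty and pairwise
incomparable. A set of participants is {\it qualified} if it contains one of
them. A perfect {\it secret sharing scheme} for the structure consists of a
random secret $s$, with entropy $H(s)>0$, and a share for each participant.
The shares of a qualified set must determine $s$, and the shares of an
unqualified set must be independent of $s$. The {\it complexity} $\sigma$ of
the structure is the infimum, over all such schemes, of the largest entropy
of a share divided by $H(s)$. The structure is {\it universal} if for every
$J\subseteq\{1,\dots,n\}$ there is a participant who belongs to $A_j$
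exactly when $j\in J$. We write $\mathcal U_n$ for an arbitrary structure of
this kind.

Structures with three or four minimal qualified sets were studied by
Mart\'\i-Farr\'e, Padr\'o and V\'azquez \cite{minimal34,minimal4}. It is
known that $\sigma(\mathcal U_2)=1$, $\sigma(\mathcal U_3)=3/2$, and
$7/4\le\sigma(\mathcal U_4)\le 11/6$. For general $n$, Csirmaz
\cite{universal} showed that $\sigma(\mathcal U_n)$ lies between
$n/(1+\log_2n)$ and $n/e+O(1)$. For the upper bound he passes to a
normalized structure, symmetrizes, and applies Stinson's decomposition
\cite{stinson} recursively. He then solves the resulting two-parameter
recurrence in terms of harmonic numbers, and finds the largest share from
their asymptotic expansion. We know of no other proof of this bound. The
recent lower bound of Williamson \cite{williamson} is linear in the number
of participants, but his structures have exponentially many minimal
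qualified sets, so it does not improve these estimates.

This note gives a self-contained proof of
\begin{equation}\label{eq:main}
   \frac n{1+\log_2n}\le\sigma(\mathcal U_n)\le\frac{n+2}3
   \qquad\mbox{for all } n\ge2.
\end{equation}
As $3>e$, this contains Csirmaz's theorem. The main simplification is in the
upper bound. The scheme is written down directly by two families of linear
equations, and its largest share is bounded by maximizing a quadratic.
Neither bound uses a reduction between structures.

The scheme combines several known ideas. Additive sharing within each
minimal qualified set goes back to Benaloh and Leichter \cite{bl}. Letting a
common member of several sets use one share for all of them appears in
\cite{universal,minimal4}. Averaging over decompositions, and gaining a
factor of two from a two-dimensional secret, are familiar from Stinson's
work \cite{stinson}; the latter saving also occurs in ramp schemes
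\cite{ramp}. Privacy is verified as it usually is for span programs
\cite{kw}. For the lower bound we claim no new idea. It is the independent
sequence argument of \cite{tight,large,universal}, shortened by conditioning
on the secret and carried out inside $\mathcal U_n$ itself.

\section{Upper bound}

In this section the structure need not be universal. The classical scheme
writes the secret as a sum over the members of $A_a$, separately for each
$a$, and has complexity up to $n$. We save in two ways. First, the sets are
paired off, and a participant in both sets of a pair uses the same summand
for both. Second, the summands are lines, and those which a participant uses
twice all pass through one point, so each of them costs only a slope. To
balance the costs we use the $n$ pairings $a+b\equiv c\pmod n$, each for its
own piece of the secret.

Identify the participants with distinct elements of a large enough finite
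field $F$. A {\it line} is a polynomial in $F[z]$ of degree at most one. The
indices $a,b,c$ run over $1,\dots,n$ and are added modulo $n$. A {\it pair}
$ab$ is an unordered pair of indices, where $a=b$ is allowed.

The secret is a sequence $s=(s_1,\dots,s_n)$ of lines. A {\it deal for $s$}
gives each participant $p$ field elements $r_{p,1},\dots,r_{p,n}$, and a
line $\ell_{p,ab}$ for each pair $ab$ with $p\in A_a\cup A_b$, so that for
every pair $ab$
\begin{gather}
  \sum_{p\in A_a}\ell_{p,ab}=\sum_{p\in A_b}\ell_{p,ab}=s_{a+b},
     \label{eq:sum}\\
  \ell_{p,ab}(p)=r_{p,a+b}\quad\mbox{for all } p\in A_a\cap A_b.
     \label{eq:point}
\end{gather}

\begin{lemma}\label{lemma:zero}
For every unqualified set $B$ and every secret $s$ there is a deal for $s$
in which the members of $B$ receive only zeros.
\end{lemma}

\begin{proof}
Put $r_{p,c}=0$ for $p\in B$, and $r_{p,c}=s_c(p)$ for $p\notin B$. The
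lines can now be chosen for each pair separately. Fix $ab$, and let
$t=s_{a+b}$ and $K=(A_a\cap A_b)\setminus B$. All lines not mentioned below
are zero.

Suppose $K$ is empty. As $B$ is unqualified, there are $p\in A_a\setminus B$
and $q\in A_b\setminus B$. Give the line $t$ to both. Since $p\notin A_b$
and $q\notin A_a$, equation (\ref{eq:sum}) holds, and (\ref{eq:point}) reads
$0=0$.

If $K$ is not empty, give $t$ to every member of $K$. Then (\ref{eq:point})
holds, and both sums in (\ref{eq:sum}) equal $|K|\,t$, so we are done when
$|K|=1$. Otherwise take distinct $p,q\in K$. Every line is a linear
combination of $z-p$ and $z-q$. Hence we can make both sums equal to $t$ by
adding a scalar multiple of $z-p$ to the line of $p$, and a scalar multiple
of $z-q$ to the line of $q$. This does not affect (\ref{eq:point}).
\end{proof}

\begin{theorem}\label{thm:upper}
Every access structure with $n$ minimal qualified sets has complexity at
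most $(n+2)/3$.
\end{theorem}

\begin{proof}
The dealer chooses $s$ uniformly, and then hands out a uniformly random deal
for $s$. Deals exist by Lemma \ref{lemma:zero} with $B=\emptyset$. By
(\ref{eq:sum}) the members of $A_a$ can compute $s_{a+b}$ for every $b$,
which is the whole secret.

Let $B$ be unqualified, and let $s,s'$ be two secrets. Take the deal for
$s'-s$ provided by Lemma \ref{lemma:zero}. As (\ref{eq:sum}) and
(\ref{eq:point}) are linear, adding this deal is a bijection from the deals
for $s$ to the deals for $s'$, and it leaves the shares of $B$ unchanged.
These shares therefore have the same joint distribution for every secret,
and the scheme is perfect.

Suppose $p$ belongs to exactly $i$ minimal qualified sets. Besides the $n$
elements $r_{p,c}$, he holds $i(i+1)/2$ lines $\ell_{p,ab}$ with
$p\in A_a\cap A_b$, and $i(n-i)$ other lines. By (\ref{eq:point}) only the
slope has to be stored for a line of the first kind. The number of field
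elements in his share is thus
$$
   n+\frac{i(i+1)}2+2i(n-i)=n+\frac{3i\,(4n+1-3i)}6
   \le n+\frac{2n(2n+1)}6=2n\cdot\frac{n+2}3,
$$
because two integers with sum $4n+1$ have product at most $2n(2n+1)$. The
secret consists of $2n$ uniform and independent field elements, which proves
the theorem.
\end{proof}

For $n\ge5$ this is also below the non-asymptotic estimate $n/e+1/2$
remarked on in \cite{universal}. For $n=2,3,4$ the upper bounds quoted in
the Introduction are smaller than both.

\section{Lower bound}

Fix a perfect scheme. Inside an entropy $H$ or a mutual information $I$, a
set of participants stands for its shares, and juxtaposition denotes union.
Perfectness says that $H(Bs)=H(B)$ when $B$ is qualified, and
$H(Bs)=H(B)+H(s)$ when it is not.

\begin{lemma}\label{lemma:step}
Let $B'\subseteq B$ and $C\subseteq X$ be sets of participants. If $B$ and
$B'C$ are unqualified and $BC$ is qualified, then
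$H(X\mid B's)-H(X\mid Bs)\ge H(s)$.
\end{lemma}

\begin{proof}
The left hand side is $I(X;B\mid B's)$, which is at least
$$
   I(C;B\mid B's)=H(B'Cs)+H(Bs)-H(B's)-H(BCs).
$$
Deleting $s$ lowers each of the first three entropies by $H(s)$, and does
not change the last. So the expression equals $I(C;B\mid B')+H(s)\ge H(s)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge2$ the complexity of\/ $\mathcal U_n$ is at least
$n/(1+\log_2n)$.
\end{theorem}

\begin{proof}
Any $p\in A_1$ has $H(p)\ge I(p;s\mid A_1\setminus\{p\})=H(s)$, which
settles $n=2$. Let $n\ge3$, and let $k\le1+\log_2n$ be the number of binary
digits of $n$. By universality there is a set $X=\{x_0,\dots,x_{k-1}\}$ of
participants such that $x_t\in A_j$ exactly when $2^t$ occurs in the binary
expansion of $j$. For $1\le j\le n$ put
$$
   C_j=A_j\cap X,\qquad B_j=(A_j\cup\dots\cup A_n)\setminus X,
$$
and let $B_{n+1}=\emptyset$. The set $B_j$ is unqualified, since every
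minimal qualified set meets $X$. The set $B_jC_j$ contains $A_j$, so it is
qualified.

We check that $B_{j+1}C_j$ contains no $A_m$. If $m>j$, then some power of
two occurs in $m$ but not in $j$, so a member of $A_m\cap X$ is missing. If
$m\le j$, take a participant $q$ who is in $A_1,\dots,A_j$ and in no other
minimal qualified set. Then $q\in A_m$ and $q\notin B_{j+1}$. Also
$q\notin X$: the only member of $X$ in $A_1$ is $x_0$, who is in
$A_3\setminus A_2$, while $q$ is not. So $q$ is missing.

Lemma \ref{lemma:step} now gives $H(X\mid B_{j+1}s)-H(X\mid B_js)\ge H(s)$
for $j=1,\dots,n$. Adding these inequalities we get
$$
   H(x_0)+\dots+H(x_{k-1})\ge H(X\mid s)-H(X\mid B_1s)\ge nH(s).
$$
Hence one of these $k$ shares has entropy at least $(n/k)H(s)$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:main}).

\begin{thebibliography}{99}

\bibitem{bl}
J.~Benaloh, J.~Leichter: Generalized secret sharing and monotone functions,
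{\it Advances in Cryptology -- CRYPTO '88}, LNCS 403 (1990), pp.~27--35.

\bibitem{ramp}
G.~R.~Blakley, C.~Meadows: Security of ramp schemes, {\it Advances in
Cryptology -- CRYPTO '84}, LNCS 196 (1985), pp.~242--268.

\bibitem{tight}
C.~Blundo, A.~De Santis, R.~De Simone, U.~Vaccaro: Tight bounds on the
information rate of secret sharing schemes, {\it Designs, Codes and
Cryptography}, vol.~11(2) (1997).

\bibitem{large}
L.~Csirmaz: The size of a share must be large, {\it Journal of Cryptology},
vol.~10 (1997), pp.~223--231.

\bibitem{universal}
L.~Csirmaz: Complexity of universal access structures, arXiv:1908.05021;
Cryptology ePrint Archive, Paper 2011/375.

\bibitem{kw}
M.~Karchmer, A.~Wigderson: On span programs, {\it Proceedings of the 8th
Structure in Complexity Theory Conference} (1993), pp.~102--111.

\bibitem{minimal34}
J.~Mart\'\i-Farr\'e, C.~Padr\'o: Secret sharing schemes with three or four
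minimal qualified subsets, {\it Designs, Codes and Cryptography}, vol.~34
(2005), pp.~17--34.

\bibitem{minimal4}
J.~Mart\'\i-Farr\'e, C.~Padr\'o, L.~V\'azquez: Optimal complexity of secret
sharing schemes with four minimal qualified subsets, {\it Designs, Codes and
Cryptography}, vol.~61 (2011), pp.~167--186.

\bibitem{stinson}
D.~R.~Stinson: Decomposition constructions for secret-sharing schemes, {\it
IEEE Transactions on Information Theory}, vol.~40(1) (1994), pp.~118--125.

\bibitem{williamson}
C.~Williamson: Secret sharing at the Shannon ceiling, arXiv:2608.17047
(2026).

\end{thebibliography}

\end{document}
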